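# Local Bahadur Representations and Multiscale Confidence Regions for Many Functional Parameters in Z-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov, Chetverikov and Wei proved a Bahadur representation for many functional parameters $u\mapsto\theta_{uj}$ with a high-dimensional nuisance parameter. They bound the remainder in the supremum norm, where its leading term, $s\log p/\sqrt n$ in a sparse model, cannot be reduced. We construct an estimator whose second-order bias obeys the same bound in the Hölder norm of order $1/2$, which is the modulus of the noise, and a better bound at fine scales. Neither an orthogonal score nor a sparse inverse Jacobian is assumed. In distribution regression, and up to logarithms, the sparsity permitted for inference on increments of length $\ell$ rises from $\sqrt{n\ell}$ to $\max(\sqrt n,1/\ell)$. For estimating Lipschitz derivatives at the oracle rate it rises from $n^{1/3}$ to $n^{3/5}$. A minimax lower bound shows that these thresholds are sharp up to logarithms.

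## 1. Introduction

A parameter is usually modelled as a function because its shape is of interest. One wants to know where an effect increases, how fast it changes, and whether it is constant. Such questions concern increments, and short increments have much smaller standard errors than the function itself. In this paper we give a Bahadur representation that remains accurate relative to these standard errors, for many functions at once.

The leading example is the distribution regression model
$$
P(Y\le u\mid D,X)=\Lambda(D'\theta_u+X'\eta_u),\qquad u\in[0,1],\tag{1.1}
$$
where $\Lambda$ is the logistic function, $D\in\mathbb R^{\tilde p}$, $X\in\mathbb R^p$, and $\vartheta_u=(\theta_u',\eta_u')'$ has at most $s$ nonzero entries. It is an instance of the moment problem
$$
E[\Psi_u(W,\vartheta_u)]=0,\qquad u\in\mathcal U.\tag{1.2}
$$

Theorem 2.1 of Belloni, Chernozhukov, Chetverikov and Wei [1] starts from Neyman orthogonal scores and nuisance estimators with uniform rate $\tau_n$. It writes $\sqrt n(\check\theta_{uj}-\theta_{uj})$ as an empirical process plus a remainder that is uniformly small in $(u,j)$. Later work removed the entropy condition on the nuisance class by sample splitting [5], treated general high-dimensional estimating equations [2, 17], and made the accompanying Gaussian approximation sharp [8]. What remains is the second-order bias $\delta_n=\sqrt n\tau_n^2$, which is unavoidable even for one scalar coefficient [4].

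These results bound the size of the bias but not its variation in $u$. An increment of length $\ell$ has standard error $\sqrt{\ell/n}$, so they apply to it only when $\delta_n\ll\sqrt\ell$. In (1.1) this means $s\log p\ll\sqrt{n\ell}$, the condition one would expect from an effective sample size of $n\ell$.

We show that this loss can be avoided. The bias $B_{uj}$ of our estimator satisfies
$$
|B_{uj}|\lesssim\delta_n,\qquad |B_{uj}-B_{vj}|\lesssim\delta_n\min\big\{|u-v|^{1/2},\,|u-v|\,\ell_n^{-1/2}\big\}.\tag{1.3}
$$
Here $\ell_n\asymp\tau_n^{2/(2\beta+1)}$ when $u\mapsto\vartheta_u$ has smoothness $1+\beta$. The Lipschitz paths of [1] correspond to $\beta=0$. The table lists the resulting sparsity conditions in (1.1), ignoring logarithms.

| Target, at its oracle rate | From the uniform bound | Here |
|---|---|---|
| Increments of length $\ell$ | $s\ll\sqrt{n\ell}$ | $s\ll\max(\sqrt n,1/\ell)$ |
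| All increments of length at least $\ell$ | $s\ll\sqrt{n\ell}$ | $s\ll\sqrt n$ |
| Derivatives, when $\beta=1$ | $s\ll n^{1/3}$ | $s\ll n^{3/5}$ |
| All but $k-1$ entire functions, $k\le s/8$ | $s\ll\sqrt n$ | $s\ll\sqrt{nk}$ |

By Theorem 3.2, no entry in the last column can be improved beyond logarithms. When the scores have $q$ moments, the shortest usable length is about $n^{-1+2/q}$, whatever the value of $s$.

The bias is essentially the product of the error of a pilot estimator and the failure of orthogonality. We make both factors regular in $u$. The pilot is fitted to the levels and the normalized increments of (1.2) together. The orthogonalizing matrix is then built as a Neumann series, each term of which is estimated on fresh data and constrained to be a smooth path.

The stronger conclusion needs more structure than Theorem 2.1 of [1]. We require an estimating equation that identifies the nuisance parameter, differentiable scores, and regularity in an index $u$ of fixed dimension. In (1.1) these follow from the assumptions of [1] once fourth moments of linear forms are strengthened to fifth moments. The estimator uses upper bounds on the constants of the problem and searches over exponentially large sets. We do not claim that it is computationally efficient.

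Several ideas come from earlier work.

- Conditional densities are estimated in [3, 18] by differencing high-dimensional fits and applying a uniform bound to each fit.
- Debiased inference on functionals localized in the covariates is studied in [9, 14]. It is known from [14] that a slower oracle rate tolerates a larger product bias.
- Debiasing without a sparse inverse appears in [12, 13]. Remainders for groups of coefficients and for sparse loadings are studied in [4, 16].
- Correcting a residual on successive fresh samples is the golfing scheme of [11].
- We use median-of-means estimators [15] and multiscale intervals in the spirit of [10]. The lower bound adapts the hidden sparse direction of [4].

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{P,q}$ for the $L^q(P)$ norm. The quantity $\|x\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $x$ in absolute value, and $\|M\|_{2,\infty}$ is the largest row norm of $M$. Distances $|u-v|$ are in the maximum norm. For a path $f=(f_u)$ and $\beta\in[0,1]$, put
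$$
\|f\|_{1+\beta}=\sup_u\|f_u\|+\operatorname{Lip}(f)+[\nabla f]_\beta ,
$$
where the Hölder seminorm $[\nabla f]_\beta$ is omitted if $\beta=0$. Finally, $\mathbb E_n$ is the average over the main sample and $\mathbb G_n=\sqrt n(\mathbb E_n-E)$, with all auxiliary data held fixed.

## 2. Multiscale Confidence Regions Based on Moment Conditions

### 2.1. Generic Results

Let $\mathcal U=[0,1]^{d_u}$ with $d_u$ fixed. The parameter $\vartheta_u$ lies in a known compact convex set $\mathcal R\subset\mathbb R^d$, and $d$ is unrestricted. The target $\theta_u=\Pi\vartheta_u$ consists of its first $\tilde p$ coordinates. The score $\Psi_u(W,x)\in\mathbb R^d$ is continuously differentiable in $x$, with derivative $\dot\Psi_u(W,x)$. Define
$$
\mu_u(x)=E\Psi_u(W,x),\quad J_u(x)=-E\dot\Psi_u(W,x),\quad J_u=J_u(\vartheta_u),\quad \Gamma_u=\Pi J_u^{-1}.
$$
With $\Gamma_{uj}$ the $j$th row of $\Gamma_u$, the usual orthogonal influence function is $\bar\psi_{uj}=\Gamma_{uj}\Psi_u(W,\vartheta_u)$.

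The data are i.i.d. They are divided into a main sample of size $n\ge5$ and three auxiliary samples of size $N\le n$ each.

The complexity of the parameter is measured by a number $V$. We are given a union $\mathcal K$ of at most $e^V$ linear subspaces, each of dimension at most $V/\log n$, which contains the first $\tilde p$ coordinate axes. Sparse, group-sparse and sieve models are of this form.

Fix $q\ge4$, $\beta\in[0,1]$ and $0<c_0<C_0$. Choose $H$ with $\log(n\tilde p)\le H\le V$, and set
$$
\tau_n=\sqrt{V/N},\quad \delta_n=\sqrt n\,\tau_n^2,\quad t_n=(n/H)^{1/q},\quad \nu_n=t_nH/\sqrt n,\quad k_n=\tilde p\wedge\lfloor V/H\rfloor .
$$
The critical scale, the modulus and the associated norm are
$$
\ell_n=1/\lceil\tau_n^{-2/(2\beta+1)}\rceil,\qquad \varpi(\ell)=\min\{\ell^{1/2},\ell\,\ell_n^{-1/2}\},
$$
$$
\|f\|_\varpi=\sup_u\|f_u\|+\sup_{u\ne v}\frac{\|f_u-f_v\|}{\varpi(|u-v|)}.
$$

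**Assumption 2.1 (Moment problem).**

(i) For all $u$, $\vartheta_u\in\mathcal K\cap\mathcal R$. The set $\mathcal R$ lies in the ball of radius $C_0$ about zero. The path $\xi_u=\mu_u(\vartheta_u)$ satisfies $\|\xi\|_\varpi\le C_0\tau_n^2$.

(ii) On $\mathcal U\times\mathcal R$, $b'J_u(x)b\ge c_0\|b\|^2$ for all $b$. The matrix $J_u(x)$ and its derivative in $x$ are bounded by $C_0$ and $C_0$-Lipschitz in $(u,x)$.

(iii) The paths $\vartheta$ and $J$ have $\|\cdot\|_{1+\beta}$ norm at most $C_0$.

(iv) Every row of every $\Gamma_u$ is within distance $r_n$ of $\mathcal K$, where $\tau_n\le r_n\le1/c_0$.

Under (1.2) we have $\xi=0$. The slack in (i) leaves room for plugging in a further nuisance estimate, obtained from independent data, with respect to which the score is already orthogonal. Part (iv) is no restriction, because $r_n=1/c_0$ is always allowed.

**Assumption 2.2 (Score regularity).** For all unit vectors $a,b$, all $x,y\in\mathcal R$, all $u,v\in\mathcal U$ and all $j$:

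(i) $\|a'\Psi_u(W,x)\|_{P,q}\le C_0$ and $\|a'\dot\Psi_u(W,x)b\|_{P,2}\le C_0$.

(ii) Both $a'\{\Psi_u(W,x)-\Psi_v(W,y)\}$ and $a'\{\dot\Psi_u(W,x)-\dot\Psi_v(W,y)\}b$ have $L^2(P)$ norm at most $C_0(|u-v|+\|x-y\|)^{1/2}$.

(iii) The variable $\sup_{w:|w-v|\le1/n}|\bar\psi_{wj}-\bar\psi_{vj}|$ is measurable and has mean at most $C_0/n$.

The exponent $1/2$ in (ii) accommodates scores that contain indicators in $u$. No envelope over $(u,j)$ is required.

Algorithm 1 in Section 2.2 computes paths $\hat\vartheta_u$ and $\hat\Gamma_u$ from the auxiliary samples. Let $T(z)=\operatorname{sign}(z)\min(|z|,t_n)$. For $u$ in the grid $\mathcal U_n$ of mesh $1/n$, define
$$
\hat\psi_{uj}=T\big(\hat\Gamma_{uj}\Psi_u(W,\hat\vartheta_u)\big),\qquad \check\theta_{uj}=\hat\vartheta_{uj}+\mathbb E_n\hat\psi_{uj}.\tag{2.1}
$$
At other points $u$, copy $\hat\psi_{uj}$ and $\check\theta_{uj}$ from a nearest grid point. Our main result is as follows.

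**Theorem 2.1 (Local Bahadur representation).** *There are constants $c,C>0$, depending only on $c_0,C_0,d_u,q$, with the following property. Suppose Assumptions 2.1 and 2.2 hold and $\tau_n\le c$. Then, with probability at least $1-Ce^{-H}$, the following statements hold for all $u,v,j$, where $\ell=|u-v|$.*

*(i) We have*
$$
\sqrt n(\check\theta_{uj}-\theta_{uj})=\mathbb G_n\hat\psi_{uj}+B_{uj}+A_{uj},\qquad |A_{uj}|\le C\nu_n,
$$
*where $B$ does not depend on the main sample and*
$$
\|B_u\|_{(k_n)}\le C\delta_n,\qquad \|B_u-B_v\|_{(k_n)}\le C\delta_n\varpi(\ell).\tag{2.2}
$$

*(ii) The leading term satisfies*
$$
|\mathbb G_n\hat\psi_{uj}|\le C\sqrt H,\qquad |\mathbb G_n(\hat\psi_{uj}-\hat\psi_{vj})|\le C(\sqrt{H\ell}+\nu_n).
$$

*(iii) The difference $A^*_{uj}=\mathbb G_n(\hat\psi_{uj}-T\bar\psi_{uj})$ satisfies*
$$
|A^*_{uj}|\le C(r_n\sqrt H+\nu_n),\qquad |A^*_{uj}-A^*_{vj}|\le C(\sqrt{r_nH\ell}+\nu_n).
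$$

**Comment 2.1 (Comparison with the uniform representation).** If $N=n$ and $r_n\asymp\tau_n$, parts (i) and (iii) give the influence function $T\bar\psi_{uj}$ with uniform remainder $O(\delta_n+\nu_n)$. Rotating the four samples and averaging the estimators gives this representation over all $4n$ observations.

The second bound in (2.2) has no counterpart in [1], and it can fail for the estimators allowed there. For example, take the orthogonal score $W-\theta+\eta^2$ with $\eta_u=0$ and $\hat\eta_u=\tau_n1\{u>1/2\}$. The bias then jumps by $\delta_n$ at $u=1/2$.

We next construct confidence regions for increments. From now on $H=\log(n\tilde p)$. Let $\mathcal I$ be a nonempty set of pairs $(u,v)$ with $\underline\ell\le|u-v|\le\bar\ell$. Let $\hat\sigma_{uvj}$ be the sample standard deviation of $f_{uvj}=\hat\psi_{uj}-\hat\psi_{vj}$. With independent standard normal multipliers $g_i$, let $c_\alpha$ be the conditional $(1-\alpha)$ quantile of
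$$
\max_{(u,v)\in\mathcal I,\ j}\Big|\frac1{\sqrt n\,\hat\sigma_{uvj}}\sum_{i=1}^ng_i\{f_{uvj}(W_i)-\mathbb E_nf_{uvj}\}\Big| .
$$

**Corollary 2.1 (Multiscale confidence regions).** *Suppose Assumptions 2.1 and 2.2 hold, $\tau_n\to0$ and $\bar\ell\to0$. Suppose that for unit vectors $b$ and $(u,v)\in\mathcal I$,*
$$
\operatorname{Var}\big(b'\{\Psi_u(W,\vartheta_u)-\Psi_v(W,\vartheta_v)\}\big)\ge c_0|u-v|.\tag{2.3}
$$
*If $t_n^2H^5=o(n\underline\ell)$ and $\delta_n^2H\min(1,\bar\ell/\ell_n)=o(1)$, then uniformly over the laws satisfying these conditions,*
$$
P\Big(|(\check\theta_{uj}-\check\theta_{vj})-(\theta_{uj}-\theta_{vj})|\le\frac{c_\alpha\hat\sigma_{uvj}}{\sqrt n}\ \text{ for all }(u,v)\in\mathcal I,\ j\Big)\to1-\alpha .
$$
*The analogous band for the levels $\theta_{uj}$ has asymptotic coverage $1-\alpha$ if the variance and growth conditions are replaced by $\operatorname{Var}(b'\Psi_u(W,\vartheta_u))\ge c_0$, $H^5=o(n)$ and $\delta_n^2H=o(1)$.*

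The condition on $\delta_n$ does not involve the smallest scale $\underline\ell$, and there is no condition on $r_n$.

**Corollary 2.2 (Derivatives).** *Let $\beta>0$ and $q\ge2+1/\beta$. Estimate the partial derivatives of $\theta_{uj}$ by difference quotients of $\check\theta_{uj}$ with step length $(H/n)^{1/(2\beta+1)}$. On the event of Theorem 2.1, the error is at most*
$$
C\Big\{(H/n)^{\frac{\beta}{2\beta+1}}+(V/N)^{\frac{4\beta+1}{4\beta+2}}\Big\},
$$
*uniformly in $u$ and $j$.*

The first term is the usual nonparametric rate. A uniform bound on the bias, with the best choice of step, gives $(V/N)^{\beta/(\beta+1)}$ in place of the second term. For $\beta=1$ the exponent thus improves from $1/2$ to $5/6$.

The modulus also has a global consequence when $\delta_n$ is large. The first bound in (2.2) limits the number of badly biased coordinates at each $u$, but these coordinates could change with $u$. The second bound yields one exceptional set for all $u$.

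**Corollary 2.3 (Entire functions).** *On the event of Theorem 2.1, for every $k\le k_n$, all but at most $k-1$ indices $j$ satisfy*
$$
\sup_u|B_{uj}|\le C\delta_n\times\begin{cases}k^{-1/2}\log(ek),&d_u=1,\\ k^{-1/(2d_u)},&d_u\ge2.\end{cases}
$$

### 2.2. Construction of the Pilot and the Orthogonal Scores

Let $\mathcal U_0$ be the grid of mesh $\ell_n$, and let $\mathsf I$ denote multilinear interpolation from $\mathcal U_0$. Let $\mathcal D$ consist of the contrasts
$$
\mathsf Df=f_u\qquad\text{and}\qquad \mathsf Df=(f_u-f_v)/|u-v|^{1/2},\qquad u\ne v\in\mathcal U_0 .
$$
Let $\mathcal K^+$ be the union of all sums of $2^{d_u+1}+2$ of the subspaces forming $\mathcal K$. We use four finite sets. By volume bounds, each can be taken of size at most $e^{CV}$.

- $\mathcal S$ is an $n^{-2}$-net of $\mathcal K\cap\mathcal R$.
- $\mathcal S'$ is an $n^{-2}$-net of $\{x\in\mathcal K:\|x\|\le1/c_0\}$.
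- $\mathcal B$ is a union of $c_0/(2C_0)$-nets of the unit spheres of the subspaces forming $\mathcal K^+$.
- $\mathcal A$ is a union of $1/2$-nets of the unit spheres of the $k_n$-dimensional coordinate subspaces of $\mathbb R^{\tilde p}$.

Put $\lambda=c_0/C_0^2$ and $S_u=I-\lambda J_u$. Assumption 2.1(ii) gives $\|S_u\|\le\varrho_0:=(1-c_0^2/C_0^2)^{1/2}<1$. For matrix paths define
$$
\|M\|_*=\sup_u\|M_u\|+\kappa\operatorname{Lip}(M)+\kappa^2[\nabla M]_\beta .
$$
By the product rule, $\|MS\|_*\le(\varrho_0+C\kappa)\|M\|_*$ for $\kappa\le1$. Fix $\kappa$ so small that $\varrho:=\varrho_0+C\kappa<1$, and let
$$
\mathcal M=\{M:\ \|M\|_*\le C_3,\ \sup_u\|M_u\|_{2,\infty}\le C_3r_n\}.
$$
Then right multiplication by $S$ maps $\mathcal M$ into $\varrho\mathcal M$.

Below, "med" is the median of the means of $\lceil C_4V\rceil$ equal groups of the sample in use. The constants $C_2,C_3,C_4$ are sufficiently large, are chosen in that order, and depend only on $c_0,C_0,d_u$.

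**Algorithm 1.**

*Step 1 (first auxiliary sample).* Among the $(C_0+1)$-Lipschitz maps $x:\mathcal U_0\to\mathcal S$, minimize
$$
\max_{\mathsf D\in\mathcal D,\ b\in\mathcal B}\big|\operatorname{med}\{b'\mathsf D\,\Psi_\cdot(W,x_\cdot)\}\big| .
$$
Let $\hat\vartheta$ be the interpolant of the minimizer.

*Step 2 (second auxiliary sample).* For $u\in\mathcal U_n$ and $j\le\tilde p$, let $\tilde\gamma_{uj}$ minimize
$$
\max_{b\in\mathcal B}\big|b_j+\operatorname{med}\{\gamma'\dot\Psi_u(W,\hat\vartheta_u)b\}\big|
$$
over $\gamma\in\mathcal S'$. Let $\Gamma^0$ minimize $\max_{u\in\mathcal U_n,j}\|M_{uj}-\tilde\gamma_{uj}'\|$ over paths with $\|M\|_*\le C_2$.

*Step 3 (third auxiliary sample).* Let $\bar m$ be the least integer with $\varrho^{\bar m}\le\tau_n$, and put $(P_0,Q_0)=(\Pi,\Gamma^0)$. For $m=0,\dots,\bar m-1$, take $\lfloor(1-\varrho)\varrho^mN\rfloor$ unused observations. Let $\hat M_m$ minimize
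$$
\max_{\mathsf D\in\mathcal D,\ a\in\mathcal A,\ b\in\mathcal B}\Big|a'(\mathsf DM)b-\operatorname{med}\big\{a'\mathsf D\big(P_m+Q_m\dot\Psi_\cdot(W,\hat\vartheta_\cdot)\big)b\big\}\Big|
$$
over $M\in\varrho^m\mathcal M$. Then put $(P_{m+1},Q_{m+1})=(\hat M_m,\lambda\hat M_m)$.

*Step 4.* Return $\hat\vartheta$ and $\hat\Gamma=\Gamma^0+\lambda\sum_{m<\bar m}\hat M_m$.

All criteria are continuous and all feasible sets are compact, so measurable minimizers exist.

## 3. Application to Distribution Regression

### 3.1. Model

Let $Z=(D',X')'\in\mathbb R^d$ and $Y_u=1\{Y\le u\}$ for $u\in[0,1]$. We take
$$
\Psi_u(W,x)=Z\{Y_u-\Lambda(Z'x)\}
$$
and define $\vartheta_u$ by (1.2), so the model (1.1) need not be correct. When it is correct, $\bar\psi_{uj}$ is the influence function in Theorem 3.1 of [1], before standardization.

### 3.2. Regularity Conditions

**Assumption 3.1 (Parameters).** For all $u$, $\|\vartheta_u\|\le C_1$ and $\vartheta_u$ is $s$-sparse. If $\beta>0$, then also $\|\vartheta\|_{1+\beta}\le C_1$.

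**Assumption 3.2 (Response).** The conditional density $f(y\mid Z)$ of $Y$ is bounded by $C_1$.

**Assumption 3.3 (Covariates).** For unit vectors $b$, $E(b'Z)^2\ge c_1$ and $E|b'Z|^{q\vee5}\le C_1$.

Set $a_n=n\vee d$, $V=2s\log a_n$ and $N=n$. Let $\mathcal K$ be the set of $s$-sparse vectors and $\mathcal R$ the ball of radius $C_1$.

### 3.3. Formal Results

**Theorem 3.1 (Local Bahadur representation for distribution regression).** *Suppose Assumptions 3.1–3.3 hold and $s\log a_n=o(n)$. Then Assumptions 2.1 and 2.2 hold for large $n$, with constants depending only on $c_1,C_1,q$ and with any $r_n$ admissible in Assumption 2.1(iv). Hence Theorem 2.1 applies with*
$$
\delta_n=\frac{2s\log a_n}{\sqrt n},\qquad \ell_n\asymp\Big(\frac{s\log a_n}{n}\Big)^{1/(2\beta+1)},\qquad k_n\ge s\wedge\tilde p .
$$
*If moreover $E[f(y\mid Z)(b'Z)^2]\ge c_1$ for all $y\in[0,1]$ and unit $b$, then (2.3) holds for all sufficiently small $|u-v|$.*

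For $\beta=0$, the ratio of the bias of an increment to its standard error is therefore at most a constant times
$$
\min\Big\{\frac{s\log a_n}{\sqrt n},\ \sqrt{\ell\,s\log a_n}\Big\}.
$$
The uniform bound gives $s\log a_n/\sqrt{n\ell}$.

**Comment 3.1 (Recovering the uniform result).** Consider Assumptions 3.1–3.4 of [1] with no approximation error in (1.1), and add a fifth moment. After replacing $s$ by $s+1$, their sparsity assumption gives $r_n\asymp\tau_n$. Take $q=4$. Their Assumption 3.4(v, vi) gives $\max_i\sup_{u,j}|\bar\psi_{uj}(W_i)|=o_P(t_n)$, so $T$ can be removed at cost $O_P(\nu_n)$. Our uniform remainder is then
$$
O_P\big\{s\log a_n/\sqrt n+(\log^3a_n/n)^{1/4}\big\}.
$$
By their Assumption 3.4(ii, iii, vi), this is no larger in order than the remainder in their Theorem 3.1.

We now show that the modulus cannot be improved. Let $\mathcal P$ be the set of laws that satisfy (1.1) and Assumptions 3.1–3.3, and for which all rows of $\Gamma_u$ are $s$-sparse. Here $c_1$ is a sufficiently small constant and $C_1$ a sufficiently large one.

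**Theorem 3.2 (Lower bound at every scale).** *Suppose $p\ge\max(n,\tilde p,s^3)$, $s\log p=o(n)$ and $1\le k\le\min(s/8,\tilde p/2)$. Let $\ell\in(0,1]$, possibly depending on $n$, and put*
$$
L=\max\{\ell,\ \ell_n,\ \tau_n^2\log(1/\tau_n)\}.
$$
*There is $c>0$ such that every estimator $\hat\Delta$ of $\Delta=\theta_\ell-\theta_0$ based on $4n$ observations satisfies*
$$
\sup_{P\in\mathcal P}P\Big(\sqrt n\,|\hat\Delta_j-\Delta_j|\ge\frac{c\,\delta_n\ell}{\sqrt{kL}}\ \text{ for at least $k$ indices } j\Big)\ge\frac12-o(1).
$$
*If $\beta>0$, every estimator of the derivative vector at $u=0$ has maximal coordinate error at least $c(s\log p/n)^{(4\beta+1)/(4\beta+2)}$, with the same worst-case probability.*

For large $n$ we have $\ell/\sqrt L=\varpi(\ell)$, unless $\beta=0$ and $\ell<\tau_n^2\log(1/\tau_n)$. In that case the two differ by a factor $O(\log^{1/2}(1/\tau_n))$. Apart from this factor, (2.2) is optimal whenever the bias dominates the other errors. The second term in Corollary 2.2 is optimal up to a constant. Taking $\ell=1$ shows that Corollary 2.3 is optimal in the same sense for $d_u=1$, up to $\log(ek)$.

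## Appendix A. Proofs for Section 2

We write $\tau=\tau_n$, and $\lesssim$ hides constants depending only on $c_0,C_0,d_u,q$.

Each use of "med" in Algorithm 1 involves at most $e^{CV}$ random variables, which are fixed given the data used earlier. Suppose it uses $N'$ observations. By Lemma C.1 and a union bound, with probability at least $1-e^{-2V}$ every median is within $C\sigma\sqrt{V/N'}$ of its mean, where $\sigma$ is the corresponding standard deviation. The lemma applies because $N'\gtrsim\tau N=V/\tau$ and $\tau$ is small.

There are $\bar m+2\lesssim\log n$ such uses. We work on the event that all of them succeed, which has probability at least $1-Ce^{-H}$.

### Proof of Theorem 2.1

The proof has six steps.

**Step 1.** (Deterministic facts.) Since $\ell\le\varpi(\ell)\le\sqrt\ell$, bounded Lipschitz paths have bounded $\varpi$-norm, and $\|\mathsf Df\|\le\|f\|_\varpi$. Also $\|fg\|_\varpi\le\|f\|_\varpi\|g\|_\varpi$. We claim that
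$$
\|\mathsf If\|_\varpi\lesssim\max_{\mathsf D\in\mathcal D}\|\mathsf Df\|,\qquad \|f-\mathsf If\|_\varpi\lesssim\tau\|f\|_{1+\beta},\tag{A.1}
$$
and that the first bound holds with any seminorm in place of $\|\cdot\|$.

A partial derivative of $\mathsf If$ is a convex combination of difference quotients along the edges of a grid cell. Hence $\mathsf If$ has Lipschitz constant at most $C\ell_n^{-1/2}\max_{\mathsf D}\|\mathsf Df\|$. This handles pairs with $|u-v|\le\ell_n$. For other pairs, move $u$ and $v$ to nearest grid points.

The path $f-\mathsf If$ vanishes on $\mathcal U_0$ and has Lipschitz constant at most $C\ell_n^\beta\|f\|_{1+\beta}$. Its increments are therefore at most $C\ell_n^\beta\min(\ell,\ell_n)\|f\|_{1+\beta}$. Since $\ell_n^{\beta+1/2}\le\tau$, the second bound follows.

Next, let $\bar J$ be an average of matrices $J_u(y)$, and let $x\in\mathcal K^+$ be nonzero. Choosing $b\in\mathcal B$ within $c_0/(2C_0)$ of $x/\|x\|$ gives
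$$
b'\bar Jx\ge c_0\|x\|/2\qquad\text{and}\qquad x'\bar Jb\ge c_0\|x\|/2.\tag{A.2}
$$
Finally, let $[\![M]\!]=\max_{a\in\mathcal A,b\in\mathcal B}|a'Mb|$. Two applications of the usual $1/2$-net argument give
$$
\|Mx\|_{(k_n)}\le4[\![M]\!]\,\|x\|,\qquad x\in\mathcal K^+.\tag{A.3}
$$

**Step 2.** (The pilot.) Put $h=\hat\vartheta-\vartheta$. We show that
$$
\|h\|_\varpi\lesssim\tau,\qquad \|J_\cdot(\vartheta+th)-J\|_\varpi\lesssim\tau\quad\text{for } t\in[0,1].\tag{A.4}
$$

Each variable in Step 1 of the algorithm involves at most two values of the candidate path, so there are at most $e^{CV}$ such variables. Their variances are bounded, by Assumption 2.2 and the Lipschitz constraint.

Rounding $\vartheta$ to $\mathcal S$ gives a feasible path, because $\ell_n\ge1/(2n)$. Its criterion is at most $C(\tau+\tau^2+n^{-2}\ell_n^{-1/2})\lesssim\tau$. It follows that $|b'\mathsf D\mu_\cdot(\hat\vartheta_\cdot)|\lesssim\tau$ for all $b\in\mathcal B$ and $\mathsf D\in\mathcal D$. Write
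$$
\mu_u(\hat\vartheta_u)=\xi_u-\bar J_uh_u,\qquad \bar J_u=\int_0^1J_u(\vartheta_u+th_u)\,dt.\tag{A.5}
$$
Then $|b'\mathsf D(\bar Jh)|\lesssim\tau$.

The path $\bar J$ is Lipschitz, since $\hat\vartheta$ and $\vartheta$ are. The vectors $h_u$ and $h_u-h_v$ belong to $\mathcal K^+$ for all $u,v\in\mathcal U$. By (A.2), $\|h_u\|\lesssim\tau$ on $\mathcal U_0$. Applying (A.2) to the identity
$$
\bar J_u(h_u-h_v)=(\bar J_uh_u-\bar J_vh_v)-(\bar J_u-\bar J_v)h_v
$$
gives $\|h_u-h_v\|\lesssim\tau|u-v|^{1/2}$ on $\mathcal U_0$. As $h=\mathsf Ih+(\mathsf I\vartheta-\vartheta)$, (A.1) yields the first bound in (A.4).

For the second bound, write
$$
J_u(\vartheta_u+th_u)-J_u=\int_0^t\partial_xJ_u(\vartheta_u+zh_u)[h_u]\,dz .
$$
The integrand is a bounded Lipschitz path of linear maps applied to $h$, so its $\varpi$-norm is $O(\tau)$.

**Step 3.** (The starting matrix.) By (A.4), the criterion for $\tilde\gamma_{uj}$ equals
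$$
\max_{b\in\mathcal B}|(\Gamma_{uj}-\gamma')J_ub|+O(\tau),
$$
uniformly over $\gamma\in\mathcal S'$. Let $\bar\gamma\in\mathcal S'$ be nearest to $\Gamma_{uj}'$. Orthogonal projection does not increase norms, so $\|\bar\gamma-\Gamma_{uj}'\|\le r_n+n^{-2}$.

Comparing the criteria of $\tilde\gamma_{uj}$ and $\bar\gamma$ gives $\max_b|(\tilde\gamma_{uj}-\bar\gamma)'J_ub|\lesssim r_n$. By (A.2), $\|\tilde\gamma_{uj}-\Gamma_{uj}'\|\lesssim r_n$.

For $C_2$ large, $\Gamma$ is feasible in the definition of $\Gamma^0$. Hence $\|\Gamma^0_u-\Gamma_u\|_{2,\infty}\lesssim r_n$ on $\mathcal U_n$, and therefore on $\mathcal U$ by Lipschitz continuity. For $C_3$ large,
$$
M_0:=\Pi-\Gamma^0J=(\Gamma-\Gamma^0)J\in\mathcal M .
$$

**Step 4.** (Orthogonality at every scale.) Let $M_m=P_m-Q_mJ$. Then $M_{m+1}=\hat M_mS$, so $M_m\in\varrho^m\mathcal M$ for all $m\le\bar m$. Also $\|Q_m\|_*\lesssim\varrho^m$.

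Consider one of the variables whose median is taken at stage $m$. By Assumption 2.2 and the Lipschitz continuity of $Q_m$ and $\hat\vartheta$, its standard deviation is $O(\varrho^m)$. Its mean is
$$
a'(\mathsf DM_m)b-a'\mathsf D\big(Q_m\{J_\cdot(\hat\vartheta)-J\}\big)b=a'(\mathsf DM_m)b+O(\varrho^m\tau),
$$
by (A.4). Stage $m$ uses at least $c\varrho^mN$ observations. Thus every median is within $C\varrho^{m/2}\tau$ of $a'(\mathsf DM_m)b$. Since $M_m$ is feasible,
$$
\max_{\mathsf D}[\![\mathsf D(\hat M_m-M_m)]\!]\lesssim\varrho^{m/2}\tau .
$$
Because $\lambda\hat M_mJ=\hat M_m-M_{m+1}$, the residual telescopes:
$$
R:=\Pi-\hat\Gamma J=\sum_{m<\bar m}(M_m-\hat M_m)+M_{\bar m}.
$$
Hence $\max_{\mathsf D}[\![\mathsf DR]\!]\lesssim\tau$. Summing the constraints on the $\hat M_m$ gives
$$
\|\hat\Gamma\|_{1+\beta}\lesssim1,\qquad \sup_u\|\hat\Gamma_u-\Gamma_u\|_{2,\infty}\lesssim r_n.\tag{A.6}
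$$
In particular $\|R\|_{1+\beta}\lesssim1$. Applying (A.1) to $R=\mathsf IR+(R-\mathsf IR)$, we obtain for all $u,v\in\mathcal U$
$$
[\![R_u]\!]\lesssim\tau,\qquad [\![R_u-R_v]\!]\lesssim\tau\varpi(|u-v|).\tag{A.7}
$$

**Step 5.** (The bias.) Define $B_u=\sqrt n\{\Pi h_u+\hat\Gamma_u\mu_u(\hat\vartheta_u)\}$. By (A.5),
$$
n^{-1/2}B_u=R_uh_u+\hat\Gamma_u\{\xi_u-(\bar J_u-J_u)h_u\}.
$$
The second term has $\varpi$-norm $O(\tau^2)$, by (A.4), (A.6) and Assumption 2.1(i). For the first term, write
$$
R_uh_u-R_vh_v=R_u(h_u-h_v)+(R_u-R_v)h_v
$$
and apply (A.3), (A.4) and (A.7) to each product. This proves (2.2).

If $\|f\|_{P,q}\lesssim1$, then $t_n^{-q}=H/n$ gives
$$
\sqrt n\,E|f-Tf|\lesssim\nu_n,\qquad \sqrt H\,\|f-Tf\|_{P,2}\lesssim\nu_n.\tag{A.8}
$$
For $u\in\mathcal U_n$, the term $A_{uj}$ equals $\sqrt nE(Tf-f)$ with $f=\hat\Gamma_{uj}\Psi_u(W,\hat\vartheta_u)$. Moving $u$ by at most $1/n$ changes $\sqrt n\theta_{uj}$ and $B_{uj}$ by $O(n^{-1/2})$, and $n^{-1/2}\le\nu_n$. This proves (i).

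**Step 6.** (The empirical process terms.) Let
$$
G_{uj}=\hat\Gamma_{uj}\{\Psi_u(W,\hat\vartheta_u)-\Psi_u(W,\vartheta_u)\}=\int_0^1\hat\Gamma_{uj}\dot\Psi_u(W,\vartheta_u+th_u)h_u\,dt .
$$
Changing the three factors one at a time, and using Assumption 2.2, (A.4) and (A.6), gives
$$
\|G_{uj}\|_{P,2}\lesssim\tau,\qquad \|G_{uj}-G_{vj}\|_{P,2}\lesssim\tau\sqrt\ell.\tag{A.9}
$$
By (A.6), the function $(\hat\Gamma_{uj}-\Gamma_{uj})\Psi_u(W,\vartheta_u)$ has $L^2$ norm $O(r_n)$. Its increments have norm at most
$$
C\{r_n\sqrt\ell+\min(r_n,\ell)\}\lesssim\sqrt{r_n\ell}.
$$
Combining these bounds with (A.8) gives the following on $\mathcal U_n$.

- The function $\hat\psi_{uj}-T\bar\psi_{uj}$ has $L^2$ norm $O(r_n+\nu_n/\sqrt H)$, and its increments have norm $O(\sqrt{r_n\ell}+\nu_n/\sqrt H)$.
- Since $T$ is a contraction, $\hat\psi_{uj}$ has norm $O(1)$, and its increments have norm $O(\sqrt\ell)$.

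These functions are bounded by $4t_n$, and there are at most $e^{CH}$ of them. Lemma C.2 and a union bound prove (ii) and (iii) on $\mathcal U_n$, since $\nu_n\le\sqrt H$.

Rounding changes $\ell$ by at most $1/n$, and $\sqrt{H/n}\le\nu_n$. It remains to control $T\bar\psi_{uj}$ between grid points. For $v\in\mathcal U_n$ put
$$
F=\sup_{|u-v|\le1/n}|T\bar\psi_{uj}-T\bar\psi_{vj}|.
$$
Then $F\le2t_n$, $EF\lesssim1/n$ and $EF^2\lesssim t_n/n$. Another application of Lemma C.2 gives, simultaneously for all such $u,v,j$,
$$
|\mathbb G_n(T\bar\psi_{uj}-T\bar\psi_{vj})|\le|\mathbb G_nF|+2\sqrt nEF\lesssim\nu_n .
$$
The failure probability in this step is at most $Ce^{-H}$. ∎

### Proof of Corollary 2.1

Condition on auxiliary samples for which all the medians above succeed.

**Step 1.** (Variances.) Applying (A.3) and (A.7) to the $j$th coordinate vector $e_j$ gives $|1-\hat\Gamma_{uj}J_ue_j|\lesssim\tau$. Hence $\|\hat\Gamma_{uj}\|\gtrsim1$.

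By (A.6), (A.8) and (A.9), the $L^2$ distance between $f_{uvj}$ and $\hat\Gamma_{uj}\{\Psi_u(W,\vartheta_u)-\Psi_v(W,\vartheta_v)\}$ is at most
$$
C(\ell+\tau\sqrt\ell+\nu_n)=o(\sqrt\ell).
$$
So (2.3) gives $\sigma_{uvj}^2:=\operatorname{Var}(f_{uvj})\gtrsim\ell$.

**Step 2.** (Remainders.) There are at most $e^{CH}$ distinct functions $f_{uvj}$. After centering and division by $\sigma_{uvj}$, they are bounded by $K=Ct_n/\sqrt{\underline\ell}$. Their pairwise products are bounded by $K^2$ and have second moment at most $K^2$.

By Lemma C.2, with probability tending to one, all sample correlations and all ratios $\hat\sigma_{uvj}/\sigma_{uvj}$ have error at most $CK\sqrt{H/n}=o(H^{-2})$. By Theorem 2.1(i), the increments of $A+B$ divided by $\sigma_{uvj}$ are at most
$$
C\delta_n\min\{1,(\bar\ell/\ell_n)^{1/2}\}+C\nu_n/\sqrt{\underline\ell}=o(H^{-1/2}).
$$
The maximal studentized error therefore differs from $\max|\mathbb G_nf_{uvj}|/\sigma_{uvj}$ by $o_P(H^{-1/2})$.

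**Step 3.** (Calibration.) Let $F$ be the distribution function of the corresponding Gaussian maximum. Since $KH^{3/2}/\sqrt n\to0$, Lemma C.3(a, c) shows that the distribution function of the maximal studentized error is uniformly within $o(1)$ of $F$. By Lemma C.3(b), the same holds in probability for the bootstrap distribution function.

As $F$ is continuous, $c_\alpha$ lies between its $1-\alpha-o(1)$ and $1-\alpha+o(1)$ quantiles with probability tending to one. This proves the claim. All bounds are uniform in the law and in the conditioning.

For levels the argument is the same with $K=Ct_n$. The fourth moments are now bounded, so the correlation error is $O(\sqrt{H/n}+t_n^2H/n)=O(\sqrt{H/n})=o(H^{-2})$. Also $KH^{3/2}/\sqrt n\asymp\nu_n\sqrt H\le(H^5/n)^{1/4}$. ∎

### Proof of Corollary 2.2

For the stated step length $\ell$, the condition $q\ge2+1/\beta$ gives $\nu_n\le\sqrt{H\ell}$. By Theorem 2.1(i, ii), the error is at most
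$$
C\{\ell^\beta+\sqrt{H/(n\ell)}+\tau^2\ell_n^{-1/2}\}.
$$
Substituting the values of $\ell$ and $\ell_n$ gives the result. ∎

### Proof of Corollary 2.3

We use Rademacher–Menshov chaining. Let $\pi_lu$ round $u$ down to the grid of mesh $2^{-l}$, and let $\bar l=\lceil d_u^{-1}\log_2k\rceil$. By (2.2),
$$
\sup_u|B_{uj}|\le\max_u|B_{\pi_0u,j}|+\sum_{l=1}^{\bar l}\max_u|B_{\pi_lu,j}-B_{\pi_{l-1}u,j}|+C\delta_n2^{-\bar l/2}.
$$
The $l$th maximum has at most $C2^{ld_u}$ distinct terms. Bound it by the square root of their sum of squares, and take Euclidean norms over a set $\mathcal J$ of $k$ indices. Then (2.2) gives
$$
\Big(\frac1k\sum_{j\in\mathcal J}\sup_uB_{uj}^2\Big)^{1/2}\lesssim\frac{\delta_n}{\sqrt k}\sum_{l=0}^{\bar l}2^{l(d_u-1)/2}+\delta_n2^{-\bar l/2}.
$$
The right side has the stated order. Take $\mathcal J$ to index the $k$ largest values of $\sup_u|B_{uj}|$. ∎

## Appendix B. Proofs for Section 3

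### Proof of Theorem 3.1

The set $\mathcal K$ is a union of at most $d^s\le e^V$ subspaces of dimension $s\le V/\log n$. Also $H\le2\log a_n$, so $H\le V$ and $k_n\ge s\wedge\tilde p$. Assumption 2.1(i) holds with $\xi=0$.

The matrix $J(x)=E[\Lambda'(Z'x)ZZ']$ does not depend on $u$. For unit $b$, $x\in\mathcal R$ and $t>0$,
$$
b'J(x)b\ge\Lambda'(t)\big\{E(b'Z)^2-t^{-2}E[(b'Z)^2(Z'x)^2]\big\}\ge\Lambda'(t)(c_1-Ct^{-2}).
$$
This is positive for a large constant $t$. The first three derivatives of $\Lambda$ are bounded, so Hölder's inequality bounds $J(x)$ and its first two derivatives. This proves Assumption 2.1(ii).

By this lower bound, the moment condition and Assumption 3.2,
$$
c_0\|\vartheta_u-\vartheta_v\|\le\big\|E[Z\{\Lambda(Z'\vartheta_u)-\Lambda(Z'\vartheta_v)\}]\big\|=\|E[Z(Y_u-Y_v)]\|\lesssim|u-v| .
$$
Assumption 2.1(iii) now follows from Assumption 3.1 and the chain rule.

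Assumption 2.2(i) is immediate. For (ii), we have $E[(a'Z)^2|Y_u-Y_v|]\lesssim|u-v|$. The squared increments of $\Lambda$ and $\Lambda'$ between $Z'x$ and $Z'y$ are at most $|Z'(x-y)|$. Hölder's inequality with at most five factors finishes the verification.

For (iii), let $I=[v-1/n,v+1/n]\cap[0,1]$. The paths $\Gamma$ and $\vartheta$ are Lipschitz, so
$$
\sup_{u\in I}|\bar\psi_{uj}-\bar\psi_{vj}|\le\int_I|\partial_t\Gamma_{tj}Z|\,dt+|\Gamma_{vj}Z|\Big(1\{Y\in I\}+\int_I|Z'\partial_t\vartheta_t|\,dt\Big).
$$
The right side has mean $O(1/n)$.

Finally, the variable in (2.3) is centered. Under the additional condition its $L^2$ norm is at least $\sqrt{c_1\ell}-C\ell$. This gives (2.3) for small $\ell$, after decreasing $c_0$ if necessary. ∎

### Proof of Theorem 3.2

**Step 1.** (The laws.) Let $\rho=\epsilon\tau_n$ for a small constant $\epsilon$, and let $R=\{2\log(2/\rho^2)\}^{1/2}$. Fix a smooth $\phi_0$, supported in $[-1,2]$, with $\phi_0(t)=t$ on $[0,1]$. Put
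$$
\phi(y)=\rho\sqrt L\,\phi_0(y/L).
$$
For large $n$ we have $L\le1$ and $\rho R\le3\epsilon\sqrt L$. Thus $R(|\phi|+|\phi'|)\le1/2$ if $\epsilon$ is small. Since $L\ge\ell_n$, we also have $\|\phi\|_{1+\beta}\lesssim\rho L^{-1/2-\beta}\lesssim1$.

Write $X=(1,X_\circ')'$. Let $D$ be standard normal. Let $a\in\mathbb R^{\tilde p}$ have its first $2k$ entries equal to $(2k)^{-1/2}$ and the rest zero, and set $U=a'D$. Let $m=\lfloor s/2\rfloor$. For an $m$-sparse unit vector $h\in\mathbb R^{p-1}$, define $P_h$ as follows.

- The variable $\zeta=h'X_\circ-\rho U$ is standard normal conditioned on $|\zeta|\le R$.
- The component of $X_\circ$ orthogonal to $h$ is standard normal on $h^\perp$. This component, $\zeta$ and $D$ are independent.
- $P_h(Y\le y\mid Z)=\Lambda(y+\phi(y)\zeta)$ for all real $y$.

The conditional density $f(y\mid\zeta)=\Lambda'(y+\phi(y)\zeta)\{1+\phi'(y)\zeta\}$ is positive and bounded. Model (1.1) holds with
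$$
\theta_u=-\rho\phi(u)a,\qquad \eta_u=(u,\ \phi(u)h')' .
$$
The parameter has at most $2k+1+m\le s$ nonzero entries, and Assumption 3.3 holds.

The matrix $J_u$ leaves invariant the span of $a$, $h$ and the intercept direction, and it is scalar on the orthogonal complement. Hence the rows of $\Gamma_u$ are $s$-sparse, and $P_h\in\mathcal P$.

Under $P_0$, let $D$ and $X_\circ$ be independent and standard normal. Let $Y$ be independent of them, with distribution function $F_0(y)=E\Lambda(y+\phi(y)\zeta)$ and density $f_0$. Then (1.1) holds with zero slopes and intercept $\Lambda^{-1}(F_0(u))$. The intercept is a function of $(u,\phi(u))$ with bounded first and second derivatives, and $J_u$ is scalar. So $P_0\in\mathcal P$.

**Step 2.** (One observation.) With $\pi_R=P(|N(0,1)|\le R)\ge1-\rho^2$, the likelihood ratio is
$$
\mathcal L_h=\frac{dP_h}{dP_0}=\frac{1\{|\zeta|\le R\}}{\pi_R}\,e^{\rho U\zeta+\rho^2U^2/2}\,\frac{f(Y\mid\zeta)}{f_0(Y)} .
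$$
The densities $f(\cdot\mid\zeta)$ and $f_0$ agree outside $[-L,2L]$. On that interval $f_0\gtrsim1$, and the two densities differ by at most $C\rho L^{-1/2}(1+|\zeta|)$. Therefore
$$
\int\frac{f(y\mid\zeta)^2}{f_0(y)}\,dy\le1+C\rho^2(1+\zeta^2).
$$
Integrating over $U$ gives, for $|\zeta|\le R$,
$$
E_Ue^{\rho U\zeta+\rho^2U^2/2}=(1-\rho^2)^{-1/2}\exp\Big\{\frac{\rho^2\zeta^2}{2(1-\rho^2)}\Big\}\le1+C\rho^2(1+\zeta^2).
$$
Hence $E_0\mathcal L_h^2=E_h\mathcal L_h\le1+C\rho^2$, with $C$ independent of $\epsilon$.

The pair $(U,Y)$ has the same law under $P_h$ and $P_0$, so $E_0[\mathcal L_h\mid U,Y]=1$. Moreover, $\mathcal L_h$ is one fixed function of $(h'X_\circ,U,Y)$.

For standard normal variables $G,\tilde G$ that are jointly normal with correlation $t\in[0,1]$, the Hermite expansion gives $\operatorname{Cov}(g(G),g(\tilde G))\le t\operatorname{Var}g(G)$. Applying this conditionally on $(U,Y)$ yields
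$$
E_0\mathcal L_h\mathcal L_{\tilde h}\le1+C\rho^2\,h'\tilde h\qquad\text{whenever }h'\tilde h\ge0.\tag{B.1}
$$

**Step 3.** (The mixture.) Choose $m$ disjoint blocks of $b=\lfloor(p-1)/m\rfloor\ge p/(2m)$ coordinates. Draw one coordinate uniformly and independently from each block, and let $h$ equal $m^{-1/2}$ on the chosen coordinates. Let $\bar P$ be the resulting mixture of the laws $P_h^{\otimes4n}$.

For independent draws, $m\,h'\tilde h$ is binomial with parameters $m$ and $1/b$. By (B.1),
$$
1+\chi^2(\bar P\,\|\,P_0^{\otimes4n})\le\exp\Big(\frac mb\,e^{4Cn\rho^2/m}\Big).
$$
Since $a_n\le2p$ and $m\ge s/3$, a small enough $\epsilon$ gives $4Cn\rho^2/m\le\frac16\log p$. As $m^2\le p^{2/3}$, the right side is at most $\exp(2p^{-1/6})$. The total variation distance between $\bar P$ and $P_0^{\otimes4n}$ therefore tends to zero.

**Step 4.** (Conclusion.) Under $P_0$, $\Delta=0$. Under every $P_h$, the first $2k$ entries of $\Delta$ equal $-g$, where $g=\rho^2\ell/\sqrt{2kL}$.

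For each of these two values of $\Delta$, consider the event that fewer than $k$ entries of $\hat\Delta$ have error at least $g/2$. The two events are disjoint. By Step 3, one of them has probability at most $1/2+o(1)$ under the corresponding law, $P_0^{\otimes4n}$ or $\bar P$. Since $\sqrt n\rho^2=\epsilon^2\delta_n$, the first claim follows.

For the second claim take $k=1$ and $\ell=\ell_n$. As $\beta>0$, we have $L=\ell_n$ for large $n$. The derivatives of $\theta_{u1}$ at $u=0$ then differ by
$$
\rho^2/\sqrt{2\ell_n}\asymp(s\log p/n)^{(4\beta+1)/(4\beta+2)},
$$
and the same argument applies. ∎

## Appendix C. Probabilistic Inequalities

**Lemma C.1 (Median of means; see [15]).** *From $N'$ i.i.d. variables with variance at most $\sigma^2$, form $g\le N'$ disjoint groups of size $\lfloor N'/g\rfloor$. With probability at least $1-e^{-g/8}$, the median of the group means is within $2\sigma\sqrt{2g/N'}$ of the mean.*

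**Lemma C.2 (Bernstein).** *If $|f|\le K$ and $\|f\|_{P,2}\le\sigma$, then $|\mathbb G_nf|\le\sigma\sqrt{2x}+2Kx/\sqrt n$ with probability at least $1-2e^{-x}$.*

**Lemma C.3 (Gaussian maxima).** *Let $\mathcal N$ be a centered Gaussian vector in $\mathbb R^M$ with unit variances, and let $F$ be the distribution function of $\|\mathcal N\|_\infty$. The following hold with an absolute constant $C$.*

*(a) [8, Corollary 1] Let $X_1,\dots,X_n$ be centered and i.i.d., with the covariance of $\mathcal N$ and $\|X_i\|_\infty\le K$. The distribution function of $\|n^{-1/2}\sum_iX_i\|_\infty$ is uniformly within $CKn^{-1/2}\log^{3/2}(eM)$ of $F$.*

*(b) [7, Theorem 2] Let $\mathcal N'$ be centered Gaussian, and let $\varepsilon$ be the largest entrywise difference between the covariance matrices of $\mathcal N$ and $\mathcal N'$. The distribution function of $\|\mathcal N'\|_\infty$ is uniformly within $C\varepsilon^{1/3}\{1\vee\log(2M/\varepsilon)\}^{2/3}$ of $F$.*

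*(c) [6, Corollary 2.1] For all $x$ and $\varepsilon>0$, $F(x+\varepsilon)-F(x)\le C\varepsilon\sqrt{\log(eM)}$.*
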